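# Sequential Extremal Principle: Prescribed Directions and Lengths of Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential extended extremal principle of Cuong, Kruger and Thao characterises approximate stationarity of a collection of sets with respect to *some* sequence of translations. For a *given* sequence, their dual conditions are only necessary. We prove stronger necessary conditions which tie the normals to the translations. In Asplund spaces, they characterise approximate stationarity with prescribed asymptotic directions of translations, and the original principle follows. An exact dual formula for the stationarity constant of a fixed sequence is established under additional assumptions. For convex sets, its validity characterises reflexive spaces. We also prove a principle in which the lengths of the translations are prescribed up to a constant factor and the normals are uniform on the scale of these lengths. It holds if and only if the space is superreflexive.

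**Keywords** extremal principle · separation · stationarity · Asplund space · superreflexive space

**Mathematics Subject Classification** 49J52 · 49J53 · 46B20

## 1 Introduction

We strengthen the *sequential extended extremal principle* of Cuong, Kruger and Thao [9]. The conventional extremal principle [15–17] provides almost cancelling normals to closed sets which can be locally pushed apart by small translations. In Asplund spaces, the existence of such normals is equivalent to approximate stationarity; see [4, 14]. Cuong and Kruger [8] replaced the common point of the sets by sequences, possibly unbounded. The paper [9] made the translations explicit and began the study of properties attached to a fixed sequence of translations.

We first recall this model. Throughout, $\Omega_1,\dots,\Omega_n$ $(n>1)$ are nonempty closed subsets of a Banach space $X$, and $\widehat\Omega:=\Omega_1\times\dots\times\Omega_n$. The space $X^n$ carries the maximum norm, and its dual the sum norm. For $v\in X$, $x^*\in(X^*)^n$ and $y\in X^n$, set
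$$Dv:=(v,\dots,v),\qquad D^*x^*:=\sum_{i=1}^nx_i^*,\qquad \zeta(y):=\inf\{\|v\|\mid y+Dv\in\widehat\Omega\}.$$
Thus, $\zeta(y)=d\big(0,\bigcap_{i}(\Omega_i-y_i)\big)$.

We fix a sequence $\sigma_0=\{x_0^k\}\subset\widehat\Omega$ and a *sequence of translations* $\sigma_a=\{a^k\}$, i.e., a sequence in $X^n\setminus\{0\}$ converging to $0$. Its directions are $\hat a^k:=a^k/\|a^k\|$. We write $\sigma_u\sim\sigma_0$ if $\sigma_u=\{u^k\}\subset\widehat\Omega$ and $u^k-x_0^k\to0$.

**Definition 1.1 (Stationarity and approximate stationarity [9])** Let $\alpha>0$ and
$$\alpha(\sigma_0;\sigma_a):=\limsup_{k\to\infty}\frac{\|a^k\|}{\zeta(x_0^k+a^k)},\qquad \widetilde\alpha(\sigma_0;\sigma_a):=\inf_{\sigma_u\sim\sigma_0}\alpha(\sigma_u;\sigma_a).$$
At $\sigma_0$ and with respect to $\sigma_a$, the collection $\{\Omega_1,\dots,\Omega_n\}$ is

(i) *$\alpha$-stationary* if $\alpha(\sigma_0;\sigma_a)<\alpha$;

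(ii) *approximately $\alpha$-stationary* if $\widetilde\alpha(\sigma_0;\sigma_a)<\alpha$;

(iii) *approximately stationary* if $\widetilde\alpha(\sigma_0;\sigma_a)=0$.

As in [9], $N$ denotes the Fréchet normal cone if the space is Asplund, and the Clarke normal cone otherwise. We call $\{(x^k,x^{*k})\}$ a *normal sequence* at $\sigma_0$ if
$$\{x^k\}\sim\sigma_0,\qquad x_i^{*k}\in N_{\Omega_i}(x_i^k)\quad(i=1,\dots,n),\qquad \|x^{*k}\|=1.$$
The generalised separation conditions of [9] are
$$(\mathbf{GS}_\alpha)\quad\limsup_{k\to\infty}\|D^*x^{*k}\|<\alpha,\qquad\qquad(\mathbf{GS})\quad D^*x^{*k}\to0.$$

**Theorem 1.1 (Sequential extended extremal principle [9, Theorem 3.2])** *Let $X$ be Asplund or the sets be convex. The collection is approximately $\alpha$-stationary (approximately stationary) at $\sigma_0$ with respect to some sequence of translations if and only if some normal sequence at $\sigma_0$ satisfies $(\mathbf{GS}_\alpha)$ (respectively, $(\mathbf{GS})$).*

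The translations do not enter these dual conditions. When $\sigma_a$ is given, [9, Theorem 3.1 and Corollary 3.1] add a necessary condition of the type introduced by Zheng and Ng [20]:

$(\mathbf{PD})$ there are $\sigma_u\sim\sigma_0$ and $v^k\to0$ such that $z^k:=u^k+a^k+Dv^k-x^k\ne0$ and $\langle x^{*k},z^k\rangle/\|z^k\|\to1$.

Even with this addition, the conditions can hold for translations which push the sets into each other.

*Example 1.1* In $\mathbb R^2$ with the maximum norm, let $\Omega_1:=\{(s,r)\mid r\ge s^2\}$, $\Omega_2:=\{(s,r)\mid r\le0\}$, $x_0^k:=0$ and $a^k:=((0,k^{-3}),(0,0))$. Since $\widehat\Omega+a^k\subset\widehat\Omega$, we have $\widetilde\alpha(\sigma_0;\sigma_a)=+\infty$. With $s:=1/k$, take
$$x^k:=((s,s^2),(s,0)),\quad x^{*k}:=\frac{((2s,-1),(0,1))}{2+2s},\quad u^k:=0,\quad v^k:=(s,s^2/2).$$
Then $z^k=((0,-s^2/2+s^3),(0,s^2/2))$, and both $(\mathbf{GS})$ and $(\mathbf{PD})$ hold.

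We replace these conditions by a comparison of $\|D^*x^{*k}\|$ with $\langle x^{*k},\hat a^k\rangle$. This gives the following improvements.

(i) Conditions stronger than $(\mathbf{GS}_\alpha)$ and $(\mathbf{GS})$ are necessary in every Banach space (Theorem 3.1).

(ii) Under the assumptions of Theorem 1.1, they characterise approximate stationarity with prescribed asymptotic directions of translations (Theorem 3.2). Theorem 1.1 is an immediate consequence.

(iii) Under additional assumptions, $\widetilde\alpha(\sigma_0;\sigma_a)$ is computed exactly, with no change of $\sigma_a$ (Theorem 3.3). The formula characterises finite-dimensional and reflexive spaces (Corollary 3.1).

(iv) For stationarity which survives small relative errors in the translations, the lengths can also be prescribed up to a constant factor. The corresponding principle holds precisely in superreflexive spaces (Theorems 4.1 and 4.2).

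The closest results outside [9] concern directional regularity of set-valued mappings at a point; note that $\zeta(y)=d(0,F^{-1}(y))$ for $F(v):=\widehat\Omega-Dv$. Durea, Panţiruc and Strugariu [11] gave coderivative conditions for directional openness. Dinh and Pham [10, Theorem 3.4] obtained a criterion in finite dimensions. The finite-dimensional case of Theorem 3.3 with a single point and a single direction is a counterpart of that criterion, and we do not claim it as new. Ngai and Théra [18] proved a sufficient condition for directional regularity of pseudo-Lipschitz convex-valued mappings in Asplund spaces. For $F$, convexity of the values means convexity of the sets.

Our separation argument builds on the multidirectional mean value inequality of Clarke and Ledyaev [7]; see also [12, 21] and Remark 2.1. The use of finite trees to construct Lipschitz functions which resist approximation in non-superreflexive spaces is known from [1, 5].

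Section 2 contains the separation theorems. Prescribed directions are studied in Section 3, and prescribed lengths in Section 4. Section 5 summarises the results and their limits.

### Preliminaries

We write $\overline{\mathbb B}_Y$ for the closed unit ball of a space $Y$, and $B_r(y)$ for an open ball. We set $r_+:=\max\{r,0\}$ and $\inf\emptyset:=+\infty$. For $r>0$, we set $r/0:=+\infty$ and $r/\infty:=0$. Finitely many terms of a sequence play no role, so sequences are often constructed only for large $k$.

*Normal cones.* The Fréchet normal cone $N^F_\Omega(x)$ consists of all $x^*$ such that $\langle x^*,y-x\rangle\le o(\|y-x\|)$ as $\Omega\ni y\to x$. For the Clarke cone, see [6]. For convex sets, both are the normal cone of convex analysis. Both satisfy $N_{\widehat\Omega}(x)=\prod_iN_{\Omega_i}(x_i)$, and $X^n$ is Asplund exactly when $X$ is. The symbol $\partial$ denotes the convex subdifferential.

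*Variational principles.* We use two standard facts.

**Lemma 1.1** *Let $\Omega$ be a nonempty closed subset of a Banach space $Y$, let $g:Y\to\mathbb R$ be convex, continuous and bounded below, and let $\delta>0$.*

(i) *If $g$ is Lipschitz, there exist $x\in\Omega$, $y\in B_\delta(x)$, $y^*\in\partial g(y)$ and $z^*\in N_\Omega(x)$ such that $g(y)<\inf_\Omega g+\delta$ and $\|y^*+z^*\|<\delta$.*

(ii) *If $p\ge1$, there exist $x\in\Omega$, $y_j\in x+\overline{\mathbb B}_Y$ and $\mu_j\ge0$ with $\sum_j\mu_j=1$ such that $g(x)<\inf_\Omega g+\delta$ and $x$ minimises $g+\delta\sum_j\mu_j\|\cdot-y_j\|^p$ on $\Omega$.*

For (i), the Ekeland principle gives a point $\hat x\in\Omega$ with $g(\hat x)<\inf_\Omega g+\delta/2$ which minimises $g+\frac\delta2\|\cdot-\hat x\|$ on $\Omega$. One then applies the Clarke necessary condition [6, Corollary to Proposition 2.4.3] or the fuzzy sum rule [16, Theorem 2.33], followed by the convex sum rule. Assertion (ii) is the Borwein–Preiss principle [2], [3, Theorem 2.5.3].

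*Superreflexive spaces.* These are the Banach spaces admitting an equivalent uniformly convex norm. They are reflexive, hence Asplund. A space with a superreflexive closed hyperplane is superreflexive. The next assertions are due to Pisier [19] and James [13], respectively.

**Theorem 1.2** (i) *A superreflexive space admits an equivalent norm such that, for some $p\in(1,2]$, $K>0$ and all $z,h$,*
$$\|z+h\|^p+\|z-h\|^p-2\|z\|^p\le K\|h\|^p.\tag{1}$$

(ii) *If $W$ is not superreflexive, there is a $\theta\in(0,2)$ with the following property. For every $m$, there are $w_\nu^*\in\overline{\mathbb B}_{W^*}$, indexed by the binary words $\nu$ of length $|\nu|\le m$, such that*
$$w_\nu^*=\tfrac12(w_{\nu0}^*+w_{\nu1}^*)\quad\text{and}\quad\|w_{\nu0}^*-w_{\nu1}^*\|>\theta\qquad(|\nu|<m).$$

If $X$ admits a norm satisfying (1), so does $X^n$: take the $\ell^p$-sum.

## 2 Generalised separation

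In this section, $\Omega$ is a closed subset of a Banach space $Y$, and $C\subset M\overline{\mathbb B}_Y$ is nonempty, closed and convex, with $M>0$. For $u\in\Omega$, we write
$$d(u+C,\Omega):=\inf\{\|u+c-y\|\mid c\in C,\ y\in\Omega\}.$$
We look for normals to $\Omega$ with a good lower bound on $C$. The relevance of such bounds comes from the equality
$$\inf_{c\in a+\rho D\overline{\mathbb B}_X}\langle x^*,c\rangle=\langle x^*,a\rangle-\rho\|D^*x^*\|.\tag{2}$$

Given $p\ge1$ and $\lambda>0$, define
$$g(y):=\inf\{\|y-tc\|^p-\lambda t\mid t\in[0,1],\ c\in C\}.\tag{3}$$

**Lemma 2.1** *The function $g$ is convex and continuous, and it is $1$-Lipschitz if $p=1$. It satisfies*
$$(\|y\|-M)_+^p-\lambda\le g(y)\le\|y\|^p.\tag{4}$$
*If $g(y)+\lambda<d(y,C)^p$, then $\langle y^*,c\rangle\le-\lambda$ for all $y^*\in\partial g(y)$ and $c\in C$.*

*Proof* The set $\{(t,tc)\mid t\in[0,1],\,c\in C\}$ is convex, so $g$ is convex. Estimates (4) and the Lipschitz property are immediate. Continuity follows from convexity and (4).

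Let $(t_j,c_j)$ be a minimising sequence in (3) with $t_j\to t$. If $t=1$, then $t_jc_j-c_j\to0$, and $g(y)+\lambda\ge d(y,C)^p$. Under our assumption, therefore, $t<1$.

For $c\in C$, the pair $(1,\,t_jc_j+(1-t_j)c)$ is admissible in (3). Hence
$$g(y+(1-t_j)c)\le\|y-t_jc_j\|^p-\lambda.$$
Passing to the limit gives $g(y+(1-t)c)\le g(y)-\lambda(1-t)$. The subgradient inequality completes the proof. ∎

**Theorem 2.1 (Directional separation)** *Let $u\in\Omega$, $(u+C)\cap\Omega=\emptyset$ and $\varepsilon>0$. There exist $x\in\Omega\cap B_{2M}(u)$ and $x^*\in N_\Omega(x)$ such that*
$$\|x^*\|=1\quad\text{and}\quad\inf_{c\in C}\langle x^*,c\rangle>d(u+C,\Omega)-\varepsilon.$$

*Proof* Assume that $u=0$, and set $\gamma:=d(C,\Omega)\le M$.

*Case $\gamma>0$.* Choose $\lambda\in((\gamma-\varepsilon)_+,\gamma)$, and then $\delta>0$ such that
$$\lambda+2\delta<\gamma\quad\text{and}\quad\frac{\lambda-\delta M}{1+\delta}>(\gamma-\varepsilon)_+.$$
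Apply Lemma 1.1(i) to function (3) with $p=1$. Since $g(0)\le0$, we have
$$g(y)+\lambda<\lambda+\delta<\gamma-\delta<d(y,C).$$
By Lemma 2.1, $\inf_{c\in C}\langle z^*,c\rangle\ge\lambda-\delta M>0$ and $\|z^*\|\le1+\delta$. Thus $x^*:=z^*/\|z^*\|$ satisfies the required inequality. By (4), $\|x\|<M+\lambda+2\delta<2M$.

*Case $\gamma=0$.* We may assume that $\varepsilon\le M/2$. Starting from $x_0:=0$ and $e_0:=0$, choose successively, for as long as possible, $x_j\in\Omega$ and $c_j\in C$ such that
$$e_j:=x_j-\sum_{i=1}^j2^{-i}c_i\quad\text{satisfies}\quad\|e_j\|\le2^{-j-1}\varepsilon.$$
If the process never stopped, $x_j$ would converge to $\sum_{i\ge1}2^{-i}c_i\in C\cap\Omega$, which is impossible.

So there is a $j\ge0$ for which $x_{j+1}$ and $c_{j+1}$ cannot be chosen. For $C':=2^{-j-1}C-e_j$, this implies
$$d(x_j+C',\Omega)\ge2^{-j-2}\varepsilon>0.$$
The first case, applied to $x_j$ and $C'$, gives an $x\in\Omega$ and a unit vector $x^*\in N_\Omega(x)$ with $\|x-x_j\|<2^{-j}(M+\varepsilon)$ and $\inf_{c\in C'}\langle x^*,c\rangle>0$. Consequently,
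$$\inf_{c\in C}\langle x^*,c\rangle>2^{j+1}\langle x^*,e_j\rangle\ge-\varepsilon,$$
and $\|x\|<(1-2^{-j})M+2^{-j-1}\varepsilon+2^{-j}(M+\varepsilon)\le2M$. ∎

*Remark 2.1* The case $\gamma>0$ is essentially the multidirectional mean value inequality [7, 12, 21] for an indicator function. For $p=1$, function (3) is, up to sign, a particular case of the auxiliary function of Hamamdjiev and Ivanov [12]. In infinite dimensions, Definition 1.1 only provides disjoint sets, possibly at distance zero. This is the reason for the second case, where the successive correction of errors follows the pattern of the open mapping theorem.

In superreflexive spaces, the normal can be chosen with a global estimate whose constants do not depend on the sets.

**Theorem 2.2 (Uniform separation)** *Let $Y$ admit an equivalent norm satisfying (1), and let $M,\gamma>0$. There exist $R,\kappa,L>0$, depending only on $Y$, $p$, $M$ and $\gamma$, with the following property. Whenever $u\in\Omega$ and $d(u+C,\Omega)\ge\gamma$, there are an $x\in\Omega\cap B_R(u)$ and a unit vector $x^*\in Y^*$ such that*
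$$\inf_{c\in C}\langle x^*,c\rangle\ge\kappa\quad\text{and}\quad\langle x^*,y-x\rangle\le L\|y-x\|^p\quad\text{for all }y\in\Omega.$$

*Proof* Renorming only changes the constants. We therefore assume that the norm satisfies (1), and that $u=0$. Set $\lambda:=\gamma^p/2$ and $\delta:=\min\{1,\lambda,\lambda/(8M)\}$.

Apply Lemma 1.1(ii) to function (3). We obtain a point $x\in\Omega$ with $g(x)<\delta$ which minimises $G:=g+\delta\varphi$ on $\Omega$, where $\varphi:=\sum_j\mu_j\|\cdot-y_j\|^p$. Then
$$g(x)+\lambda<\gamma^p\le d(x,C)^p,$$
and (4) gives $\|x\|<R:=M+\gamma$.

Take $y^*\in\partial g(x)$ and $w^*\in\partial\varphi(x)$, and set $z^*:=-y^*-\delta w^*$. On $x+\overline{\mathbb B}_Y$, we have $0\le\varphi\le4$ and $-\lambda\le g\le(R+1)^p$. Hence
$$\|w^*\|\le4\quad\text{and}\quad\|z^*\|\le Q:=(R+1)^p+\lambda+4.$$
By Lemma 2.1, $\inf_{c\in C}\langle z^*,c\rangle\ge\lambda-4\delta M\ge\lambda/2$. In particular, $\|z^*\|\ge\lambda/(2M)$.

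Using the same pair $(t,c)$ in (3) at $x+h$ and $x-h$, and applying (1), we get
$$g(x+h)+g(x-h)-2g(x)\le K\|h\|^p.$$
The function $\varphi$ satisfies the same inequality. Let $x+h\in\Omega$. Since $-z^*\in\partial G(x)$ and $G(x+h)\ge G(x)$,
$$\langle z^*,h\rangle\le G(x-h)-G(x)\le G(x-h)+G(x+h)-2G(x)\le2K\|h\|^p.$$
Take $x^*:=z^*/\|z^*\|$, $\kappa:=\lambda/(2Q)$ and $L:=4KM/\lambda$. ∎

To pass from normals back to translations, we use a directional form of [9, Lemma 3.1].

**Lemma 2.2** *Let $x\in\widehat\Omega$, $x^*\in N^F_{\widehat\Omega}(x)$, $d\in X^n$, $r>0$ and $\|D^*x^*\|<r\langle x^*,d\rangle$. There is a $\tau>0$ such that $\zeta(x+td)\ge t/r$ for all $t\in(0,\tau]$. If the sets are convex, this holds for all $t>0$.*

*Proof* Set $\mu:=\langle x^*,d\rangle-\|D^*x^*\|/r>0$. Suppose that $y:=x+td+Dv\in\widehat\Omega$ with $\|v\|\le t/r$. Then
$$\langle x^*,y-x\rangle\ge t\mu\quad\text{and}\quad\|y-x\|\le t(\|d\|+1/r).$$
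This contradicts Fréchet normality when $t$ is small. In the convex case, it contradicts normality for every $t>0$. ∎

## 3 Translations with prescribed directions

### 3.1 Sequential extended extremal principle

We impose the following *directional separation* conditions on a normal sequence.

$(\mathbf{DS}_\alpha)$ There is an $\alpha'\in(0,\alpha)$ such that
$$\limsup_{k\to\infty}\big(\|D^*x^{*k}\|-\alpha'\langle x^{*k},\hat a^k\rangle\big)\le0.$$

$(\mathbf{DS})$ $\;D^*x^{*k}\to0$ and $\liminf_{k\to\infty}\langle x^{*k},\hat a^k\rangle\ge0$.

Since $\langle x^{*k},\hat a^k\rangle\le1$, they imply $(\mathbf{GS}_\alpha)$ and $(\mathbf{GS})$, respectively. The normal sequence in Example 1.1 violates both, because there $\langle x^{*k},\hat a^k\rangle\to-1/2$.

**Theorem 3.1** *If the collection is approximately $\alpha$-stationary (approximately stationary) at $\sigma_0$ with respect to $\sigma_a$, then some normal sequence at $\sigma_0$ satisfies $(\mathbf{DS}_\alpha)$ (respectively, $(\mathbf{DS})$).*

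*Proof* We first note that the infimum defining $\widetilde\alpha:=\widetilde\alpha(\sigma_0;\sigma_a)$ is attained. Choose sequences $\{u^k(j)\}_k\sim\sigma_0$ and integers $k_1<k_2<\dots$ such that, for $k\ge k_j$,
$$\|u^k(j)-x_0^k\|<1/j\quad\text{and}\quad\|a^k\|/\zeta(u^k(j)+a^k)<\widetilde\alpha+1/j.$$
Set $u^k:=u^k(j)$ for $k_j\le k<k_{j+1}$. Then $\sigma_u\sim\sigma_0$ and $\alpha(\sigma_u;\sigma_a)=\widetilde\alpha$.

In the first case of the theorem, fix $\alpha'\in(\widetilde\alpha,\alpha)$ and set $\alpha_k:=\alpha'$. In the second, set
$$\alpha_k:=\|a^k\|/\zeta(u^k+a^k)+\|a^k\|^{1/2}\to0.$$
In both cases, $\rho_k:=\|a^k\|/\alpha_k\to0$, and $\rho_k<\zeta(u^k+a^k)$ for large $k$. Thus
$$(u^k+C^k)\cap\widehat\Omega=\emptyset,\quad\text{where}\quad C^k:=a^k+\rho_kD\overline{\mathbb B}_X.\tag{5}$$
Apply Theorem 2.1 with $\varepsilon:=\|a^k\|/k$, and use (2). We obtain $x^k\in\widehat\Omega$ and unit vectors $x^{*k}\in N_{\widehat\Omega}(x^k)$ such that
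$$\|x^k-u^k\|<2(\|a^k\|+\rho_k)\quad\text{and}\quad\|D^*x^{*k}\|<\alpha_k\big(\langle x^{*k},\hat a^k\rangle+1/k\big).$$
The last inequality also gives $\langle x^{*k},\hat a^k\rangle>-1/k$. Both assertions follow. ∎

**Definition 3.1** A sequence of translations $\sigma_b=\{b^k\}$ is *parallel* to $\sigma_a$ if $\hat b^k-\hat a^k\to0$. It is *equivalent* to $\sigma_a$ if $\|b^k-a^k\|/\|a^k\|\to0$.

The next lemma allows us to preserve the lengths of the translations under a compactness assumption.

**Lemma 3.1** *Let $\{z^k\}$ be a relatively compact sequence in a normed space, $\tau_k>0$ and $t_k\to0$. There are integers $j(k)\to\infty$ such that $z^{j(k)}-z^k\to0$, and $t_k\le\tau_{j(k)}$ for large $k$.*

*Proof* For each $m$, choose a finite set $J_m\subset\{m,m+1,\dots\}$ such that $\{z^j\mid j\in J_m\}$ is a $1/m$-net for $\{z^k\mid k\ge m\}$. Choose strictly increasing $k_m\ge m$ such that $t_k\le\min_{j\in J_m}\tau_j$ for $k\ge k_m$. For $k_m\le k<k_{m+1}$, take $j(k)\in J_m$ with $\|z^{j(k)}-z^k\|\le1/m$. ∎

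**Theorem 3.2 (Extended extremal principle with prescribed directions)** *Let $\alpha>0$, and let $X$ be Asplund or the sets be convex. The following assertions are equivalent:*

(i) *the collection is approximately $\alpha$-stationary (approximately stationary) at $\sigma_0$ with respect to some $\sigma_b$ parallel to $\sigma_a$;*

(ii) *some normal sequence at $\sigma_0$ satisfies $(\mathbf{DS}_\alpha)$ (respectively, $(\mathbf{DS})$).*

*If the sets are convex, or $\{(x_0^k,\hat a^k)\}$ is relatively compact, one can require in (i) that $\|b^k\|=\|a^k\|$ for all $k$. In that case, $\sigma_b$ is equivalent to $\sigma_a$.*

*Proof* (i) ⇒ (ii). The conditions in (ii) do not change when $\sigma_a$ is replaced by a parallel sequence. Hence Theorem 3.1 applies.

(ii) ⇒ (i). Under $(\mathbf{DS}_\alpha)$, set $\alpha_k:=\alpha'$. Under $(\mathbf{DS})$, set $\alpha_k:=\|D^*x^{*k}\|^{1/2}+1/k$. In both cases,
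$$\eta_k:=\big(\|D^*x^{*k}\|/\alpha_k-\langle x^{*k},\hat a^k\rangle\big)_++1/k\to0.$$
Choose $e^k\in X^n$ with $\langle x^{*k},e^k\rangle=\eta_k$ and $\|e^k\|\le2\eta_k$. Then $c^k:=\hat a^k+e^k$ satisfies $\|D^*x^{*k}\|<\alpha_k\langle x^{*k},c^k\rangle$, and in particular is nonzero.

Set $d^k:=c^k/\|c^k\|$ and $r_k:=\alpha_k\|c^k\|$. Then $d^k-\hat a^k\to0$, and $r_k$ converges to $\alpha'$ or $0$, respectively. Under our assumptions, the $x^{*k}$ are Fréchet normals. Lemma 2.2 gives $\tau_k>0$ such that
$$t/\zeta(x^k+td^k)\le r_k\quad\text{for all }t\in(0,\tau_k].\tag{6}$$
Thus (i) holds with $u^k:=x^k$ and $b^k:=\min\{\tau_k,\|a^k\|\}\,d^k$.

If the sets are convex, (6) holds for all $t>0$, and we take $b^k:=\|a^k\|d^k$. In the relatively compact case, apply Lemma 3.1 with $z^k:=(x_0^k,\hat a^k)$ and $t_k:=\|a^k\|$. Set $u^k:=x^{j(k)}$ and $b^k:=\|a^k\|d^{j(k)}$. Then $\sigma_u\sim\sigma_0$, the sequence $\sigma_b$ is parallel to $\sigma_a$, and $\alpha(\sigma_u;\sigma_b)\le\lim r_k$ by (6). ∎

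*Remark 3.1* (i) Theorem 1.1 follows from Theorem 3.2. Necessity is clear. For sufficiency, choose $\sigma_a$ with $\langle x^{*k},\hat a^k\rangle\to1$. Then $(\mathbf{GS}_\alpha)$ and $(\mathbf{GS})$ become $(\mathbf{DS}_\alpha)$ and $(\mathbf{DS})$.

(ii) In finite dimensions, the last part of Theorem 3.2 applies to every bounded $\sigma_0$ and every $\sigma_a$.

(iii) For arbitrary closed sets and Fréchet normals, the Asplund assumption is necessary, since it is already necessary for the conventional extremal principle [17].

### 3.2 Fixed sequences of translations

We now allow no change of $\sigma_a$. Define the dual constant
$$\alpha^*(\sigma_0;\sigma_a):=\inf\ \limsup_{k\to\infty}\frac{\|D^*x^{*k}\|}{\langle x^{*k},\hat a^k\rangle}.$$
The infimum is over all normal sequences at $\sigma_0$ with $\langle x^{*k},\hat a^k\rangle>0$ for large $k$.

**Theorem 3.3** (i) *The inequality $\alpha^*(\sigma_0;\sigma_a)\le\widetilde\alpha(\sigma_0;\sigma_a)$ holds in each of the following cases:*

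- (a) *$X$ is reflexive and the sets are weakly closed;*
- (b) *one of the sets has compact intersections with closed balls;*
- (c) *every normal sequence at $\sigma_0$ satisfies $\liminf_k\|D^*x^{*k}\|>0$.*

(ii) *The opposite inequality holds in each of the following cases:*

- (d) *the sets are convex;*
- (e) *$X$ is Asplund, $\sigma_0$ is relatively compact, and $\hat a^k$ does not depend on $k$;*
- (f) *$X$ is Asplund and $\|a^k\|\le\tau_k$ for large $k$, where $\tau_k>0$ are suitable numbers depending only on the sets, $\sigma_0$ and $\{\hat a^k\}$.*

*Proof* Write $\widetilde\alpha$ and $\alpha^*$ for the two constants.

(i) Let $\widetilde\alpha<\alpha'<\alpha<+\infty$, and follow the proof of Theorem 3.1.

In cases (a) and (b), the sets in (5) are at a positive distance. Otherwise, for a fixed $k$, there would be $e^j\to0$ and $v^j\in\rho_k\overline{\mathbb B}_X$ with $u^k+a^k+Dv^j+e^j\in\widehat\Omega$. A subsequence of $\{v^j\}$ converges weakly in case (a) and in norm in case (b). Its limit contradicts (5). Apply Theorem 2.1 with $\varepsilon$ equal to this distance. We obtain a normal sequence with $\|D^*x^{*k}\|<\alpha'\langle x^{*k},\hat a^k\rangle$.

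In case (c), condition $(\mathbf{DS}_\alpha)$ gives $\alpha'\langle x^{*k},\hat a^k\rangle\ge(1-o(1))\|D^*x^{*k}\|>0$ for large $k$.

In all three cases, $\alpha^*\le\alpha'$. It remains to let $\alpha'\downarrow\widetilde\alpha$.

(ii) Let $\alpha^*<+\infty$. The diagonal argument in the proof of Theorem 3.1 shows that $\alpha^*$ is attained by some normal sequence. Set
$$r_k:=\|D^*x^{*k}\|/\langle x^{*k},\hat a^k\rangle+1/k,$$
so that $\limsup_kr_k=\alpha^*$. Lemma 2.2 gives (6) with $d^k:=\hat a^k$. This defines the numbers $\tau_k$ in (f).

In cases (d) and (f), set $u^k:=x^k$. In case (e), set $u^k:=x^{j(k)}$, with $j(k)$ given by Lemma 3.1 for $z^k:=x_0^k$ and $t_k:=\|a^k\|$. Then $\sigma_u\sim\sigma_0$ and $\alpha(\sigma_u;\sigma_a)\le\alpha^*$. ∎

Some assumption in part (i) is needed, however short the translations are.

**Proposition 3.1** *Let $X$ be an infinite-dimensional Asplund space (respectively, a nonreflexive Banach space). There exist closed (respectively, closed convex) sets $\Omega_1,\Omega_2\ni0$ and a unit vector $q$ with the following property. For $x_0^k:=0$ and $a^k:=(t_kq,0)$, with any $t_k\downarrow0$,*
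$$\widetilde\alpha(\sigma_0;\sigma_a)=0\quad\text{and}\quad\alpha^*(\sigma_0;\sigma_a)\ge1.$$

*Proof* Write $X=W\oplus\mathbb Re\oplus\mathbb Rq$ with $W$ closed and $\|q\|=1$. Set $\Omega_2:=W$. It suffices to find a set $\Omega_1$ and unit vectors $w_j\in W$ such that $\Omega_1\cap(W+tq)=\emptyset$ for all $t>0$, and
$$\inf_j\langle x_1^*,w_j+q\rangle\le0\quad\text{for all }x_1\in\Omega_1,\ x_1^*\in N_{\Omega_1}(x_1).\tag{7}$$
Indeed, the first property gives $\zeta(a^k)=+\infty$. Every normal $x_2^*$ to $\Omega_2$ vanishes on $W$, so (7) gives
$$\langle x^*,\hat a^k\rangle=\langle x_1^*,q\rangle\le\sup_j\langle x_1^*+x_2^*,-w_j\rangle\le\|D^*x^*\|.$$

In the first case, choose the $w_j$ at mutual distances at least $1/2$, and set
$$\Omega_1:=\{0\}\cup\{e/j+t(w_j+q)\mid j\in\mathbb N,\ t\ge0\}.$$
To see that this set is closed, let $e/j_m+s_m(w_{j_m}+q)$ converge, with $j_m\to\infty$. Then $s_m$ converges, and its limit is $0$ because $\{w_j\}$ has no convergent subsequence. So the points converge to $0$.

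Only the point $0$ of $\Omega_1$ has zero $e$-coordinate, which gives the disjointness. At a point of the $j$th ray, one can move along $w_j+q$, so (7) holds. At $0$, test the definition of a Fréchet normal on the points $e/j+j^{-1/2}(w_j+q)$. This gives $\limsup_j\langle x_1^*,w_j+q\rangle\le0$.

In the second case, $W$ is nonreflexive. By James' theorem, some $f\in W^*$ with $\|f\|=1$ does not attain its norm. Choose the $w_j$ with $f(w_j)\to1$, and consider the closed convex cone
$$\Omega_1:=\{w+(t-f(w))e+tq\mid w\in W,\ \|w\|\le t\}.$$
Its points with $t>0$ have positive $e$-coordinate. Each of its normals is nonpositive on the cone, in particular at $w_j+(1-f(w_j))e+q$. This gives (7). ∎

Theorem 3.3 and Proposition 3.1 together yield two characterisations.

**Corollary 3.1** (i) *A Banach space is reflexive if and only if $\widetilde\alpha(\sigma_0;\sigma_a)=\alpha^*(\sigma_0;\sigma_a)$ for all collections of closed convex sets and all $\sigma_0$ and $\sigma_a$.*

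(ii) *An Asplund space is finite-dimensional if and only if this equality holds for all collections of closed sets, all constant $\sigma_0$, and all $\sigma_a$ with constant direction.*

## 4 Translations with prescribed lengths

A Fréchet normal controls a set only in a neighbourhood of unspecified size. For this reason, the translations in Theorem 3.2(i) may have to be much shorter than the given ones. We now match the two scales.

**Definition 4.1** The collection is *robustly $\alpha$-stationary* at $\sigma_u$ with respect to $\sigma_a$ if $\alpha(\sigma_u;\sigma_b)<\alpha$ for every $\sigma_b$ equivalent to $\sigma_a$.

On the dual side, we use a strict form of $(\mathbf{DS}_\alpha)$,
$$\liminf_{k\to\infty}\big(\alpha\langle x^{*k},\hat a^k\rangle-\|D^*x^{*k}\|\big)>0,\tag{8}$$
together with the following condition.

$(\mathbf{UN})$ *Uniform normality:* for every $\varepsilon>0$, there is a $\delta>0$ such that, for all large $k$,
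$$\langle x^{*k},y-x^k\rangle\le\varepsilon\|y-x^k\|\quad\text{for all }y\in\widehat\Omega\cap B_{\delta\|a^k\|}(x^k).$$

**Theorem 4.1 (Extended extremal principle with prescribed lengths)** *Let $X$ be superreflexive, $p$ be as in Theorem 1.2(i), and $\alpha>0$. The following assertions are equivalent:*

(i) *for some $\sigma_u\sim\sigma_0$ and some $t>0$, the collection is robustly $\alpha$-stationary at $\sigma_u$ with respect to $\{ta^k\}$;*

(ii) *for some $\sigma_u\sim\sigma_0$, this holds for all sufficiently small $t>0$;*

(iii) *some normal sequence at $\sigma_0$ satisfies (8) and $(\mathbf{UN})$;*

(iv) *some normal sequence at $\sigma_0$ satisfies (8) and, for some $L>0$ and all large $k$,*
$$\langle x^{*k},y-x^k\rangle\le L\,\frac{\|y-x^k\|^p}{\|a^k\|^{p-1}}\quad\text{for all }y\in\widehat\Omega.\tag{9}$$

*Proof* The implication (ii) ⇒ (i) is trivial. For (iv) ⇒ (iii), choose $\delta$ with $L\delta^{p-1}\le\varepsilon$.

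(i) ⇒ (iv). Multiplying $\sigma_a$ by a positive constant does not affect (iv), so assume that $t=1$. We claim that there are $\alpha'\in(0,\alpha)$ and $\gamma>0$ such that, for all large $k$, the sets
$$C^k:=\hat a^k+\tfrac1{\alpha'}D\overline{\mathbb B}_X\quad\text{and}\quad\Omega^k:=(\widehat\Omega-u^k)/\|a^k\|$$
are at distance at least $\gamma$.

Suppose not. Taking $\alpha':=\alpha j/(j+1)$ and $\gamma:=1/(j+1)$ for $j=1,2,\dots$, we find $k_1<k_2<\dots$ and $e^j\in X^n$ with
$$\|e^j\|<\frac{\|a^{k_j}\|}{j+1}\quad\text{and}\quad\zeta(u^{k_j}+a^{k_j}+e^j)\le\frac{j+1}{j\alpha}\|a^{k_j}\|.$$
Set $b^{k_j}:=a^{k_j}+e^j$, and $b^k:=a^k$ for the other indices. Then $\sigma_b$ is equivalent to $\sigma_a$ and $\alpha(\sigma_u;\sigma_b)\ge\alpha$. This contradicts (i) and proves the claim.

Apply Theorem 2.2 to $\Omega^k\ni0$ and $C^k$, with $M:=1+1/\alpha'$. The constants $R,\kappa,L$ do not depend on $k$. After rescaling, we obtain $x^k\in\widehat\Omega$ with $\|x^k-u^k\|<R\|a^k\|$, and unit vectors $x^{*k}$ satisfying (9) and
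$$\langle x^{*k},\hat a^k\rangle-\|D^*x^{*k}\|/\alpha'\ge\kappa.$$
Since $p>1$, these are Fréchet normals. The last inequality implies (8).

(iii) ⇒ (ii). By (8), there are $\alpha'\in(0,\alpha)$ and $\mu>0$ such that
$$\langle x^{*k},\hat a^k\rangle-\|D^*x^{*k}\|/\alpha'\ge2\mu$$
for large $k$. Set $M:=2+1/\alpha'$, and take $\delta$ from $(\mathbf{UN})$ for $\varepsilon:=\mu/M$. Let $0<t<\delta/M$, and let $\sigma_b$ be equivalent to $\{ta^k\}$.

For large $k$, every point $y:=x^k+b^k+Dv$ with $\|v\|\le t\|a^k\|/\alpha'$ satisfies
$$\|y-x^k\|<Mt\|a^k\|<\delta\|a^k\|\quad\text{and}\quad\langle x^{*k},y-x^k\rangle\ge\mu t\|a^k\|>\varepsilon\|y-x^k\|.$$
By $(\mathbf{UN})$, no such point lies in $\widehat\Omega$. Hence $\zeta(x^k+b^k)\ge t\|a^k\|/\alpha'$, and $\alpha(\{x^k\};\sigma_b)\le\alpha'<\alpha$. Thus (ii) holds with $u^k:=x^k$. ∎

*Remark 4.1* In a Hilbert space, one can take $p=2$. Then (9) provides proximal normals realised by balls whose radii are a fixed multiple of $\|a^k\|$.

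Superreflexivity was used only to pass from (i) to the dual conditions. It is necessary for that step.

**Theorem 4.2** *If $X$ is not superreflexive, there exist closed sets $\Omega_1,\Omega_2$ and sequences $\sigma_0,\sigma_a$ such that, for every $\alpha>0$, assertion (i) of Theorem 4.1 holds and assertion (iii) fails. Consequently, the equivalence of (i) and (iii) for all collections characterises superreflexive spaces.*

*Proof* Write $X=W\oplus\mathbb Rq$ with $W$ closed and $\|q\|=1$. Choose $c>0$ such that $\|w+rq\|\ge c(\|w\|+|r|)$ for all $w\in W$ and $r\in\mathbb R$. The space $W$ is not superreflexive.

*Construction.* For each $k$, take a family $\{w_\nu^*\}$ from Theorem 1.2(ii) with $m:=3k^2$, and set
$$f_k(w):=\max_{|\nu|\le m}\big(\langle w_\nu^*,w\rangle-|\nu|/k^2\big)\qquad(w\in W).$$
This function is $1$-Lipschitz, and $f_k(0)=0$.

Let $\|w\|\le1$. The term corresponding to the empty word is at least $-1$, while the terms with $|\nu|=m$ are at most $-2$. So the maximum is attained at some $\nu$ with $|\nu|<m$. Choose a unit vector $h\in W$ with $\langle w_{\nu0}^*-w_{\nu1}^*,h\rangle\ge\theta$. Using the words $\nu0$ and $\nu1$, we obtain
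$$\tfrac12\big(f_k(w+sh)+f_k(w-sh)\big)\ge f_k(w)+\theta s/2-1/k^2\qquad(s>0).\tag{10}$$

Define
$$A_k:=\{w+rq\in\overline{\mathbb B}_X\mid w\in W,\ r\le f_k(w)\},$$
$$\Omega_1:=\bigcup_{k\ge1}(3kq+A_k),\qquad\Omega_2:=\{3kq\mid k\ge1\}.$$
The sets $3kq+A_k$ are closed and at mutual distances at least $1$, so $\Omega_1$ is closed. Set $x_0^k:=(3kq,3kq)$ and $a^k:=(q/k,0)$.

*Assertion (i) holds.* Let $\sigma_b$ be equivalent to $\sigma_a$. Suppose that $k$ is large and $x_0^k+b^k+Dv\in\widehat\Omega$ with $\|v\|\le1$. The second component forces $v=-b_2^k$. The first then gives $b_1^k-b_2^k\in A_k$. This is impossible, because $b_1^k-b_2^k=q/k+o(1/k)$ and $f_k(w)\le\|w\|$. Hence $\zeta(x_0^k+b^k)\ge1$ for large $k$, and $\alpha(\sigma_0;\sigma_b)=0$.

*Assertion (iii) fails.* Let a normal sequence satisfy $(\mathbf{UN})$. We show that $x_1^{*k}\to0$. For large $k$,
$$x_1^k=3kq+w^k+r_kq,\quad\text{where}\quad w^k\to0,\quad r_k\to0,\quad r_k\le f_k(w^k).$$
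Fix $\varepsilon>0$, take $\delta$ from $(\mathbf{UN})$, and set $s:=\delta/(4k)$. For large $k$, we have $1/k^2\le\theta s/4$.

Let $z=w+rq$ be any vector with $\|z\|\le c\theta s/4$, so that $\|w\|+|r|\le\theta s/4$. Take $h$ satisfying (10) at $w':=w^k+w$, and set
$$\xi:=\tfrac12\big(f_k(w'+sh)-f_k(w'-sh)\big),\qquad z_\pm:=z\pm(sh+\xi q).$$
Then $|\xi|\le s$ and $\|z_\pm\|\le3s<\delta\|a^k\|$. By (10),
$$\tfrac12\big(f_k(w'+sh)+f_k(w'-sh)\big)\ge r_k-\|w\|+\theta s/4\ge r_k+r.$$
Equivalently, $r_k+r\pm\xi\le f_k(w'\pm sh)$. Hence $x_1^k+z_\pm\in\Omega_1$ for all large $k$, uniformly in $z$.

Apply $(\mathbf{UN})$ to the two points $(x_1^k+z_\pm,x_2^k)$ and average. This gives $\langle x_1^{*k},z\rangle\le3\varepsilon s$. Taking the supremum over $z$, we get $\|x_1^{*k}\|\le12\varepsilon/(c\theta)$ for large $k$.

Thus $x_1^{*k}\to0$. It follows that $\langle x^{*k},\hat a^k\rangle\to0$ and $\|D^*x^{*k}\|\to1$. Therefore, (8) fails for every $\alpha>0$. ∎

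The last example shows that the translations must in general be shortened in Theorems 3.2 and 4.1, even on the real line.

*Example 4.1* Let $h_k:=2^{-k}$ and $\Omega_1=\Omega_2:=\mathbb R\setminus\bigcup_{k\ge1}(k,k+h_k)$. Set $x_0^k:=(k,k)$ and $a^k:=(h_k,0)$. The normal sequence
$$x^k:=(k,k+h_k),\qquad x^{*k}:=(1/2,-1/2)$$
satisfies $(\mathbf{DS})$, condition $(\mathbf{UN})$ with $\delta=1$, and (8) for every $\alpha>0$.

Two open intervals of length $h_k$ cannot cover $[-h_k,h_k]$. Hence $\zeta(y)\le h_k$ whenever $k\ge3$ and $\|y-x_0^k\|\le1/4$. It follows that
$$\widetilde\alpha(\sigma_0;\sigma_b)\ge\limsup_{k\to\infty}\|b^k\|/\|a^k\|$$
for every $\sigma_b$. So approximate stationarity requires $\|b^k\|=o(\|a^k\|)$, and assertion (i) of Theorem 4.1 requires $t<\alpha$.

## 5 Conclusions

Comparing the sum of the normals with their action on the translations gives dual conditions which determine the asymptotic directions producing approximate stationarity. The resulting principle holds under the same assumptions as the sequential extended extremal principle of [9] and contains it. Its counterpart for robust stationarity, with lengths prescribed up to a constant factor and uniform normals, holds exactly in superreflexive spaces.

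For a sequence of translations which may not be changed at all, the exact formula $\widetilde\alpha=\alpha^*$ is proved under the assumptions of Theorem 3.3. Proposition 3.1 and Example 4.1 show that each of its two inequalities can fail without such assumptions. Condition $(\mathbf{PD})$ is not needed in any of the characterisations, and we do not assert it for the normals constructed here.
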